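# EXACT MINIMAX RISKS FOR DENSITY ESTIMATION ON CLASSES OF STEP FUNCTIONS

Claude

*Autonomous unpublished manuscript*

We determine the exact asymptotic minimax risk for estimating a step density on $[0,1]$ with at most $d$ jumps at unknown positions, whenever $d\ge2$ and $n/d\to\infty$. In squared Hellinger distance it is $\lfloor d/2\rfloor\log(n/d)/n$, with no condition on the levels or on the distances between the jumps. For step densities bounded by a known $M>1$ we also find the Kullback–Leibler and $L^2$ constants. For an arbitrary density bounded by $M$, one estimator attains the squared error of the best $L^2$-approximation with $d$ jumps up to $(2M+o(1))\lfloor d/2\rfloor\log(n/d)/n$, for all $d\ge2$ below any given bound of order $o(n)$. This remainder is optimal if $d$ is odd or tends to infinity.

*Keywords:* density estimation, step functions, exact minimax constant, oracle inequality, local entropy, aggregation

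*Classification:* 62G07, 62C20, 62G20

## 1. INTRODUCTION

Let $X_1,\dots,X_n$ be independent observations with density $f$ on a compact interval, which we take to be $[0,1]$. A step function with at most $d$ jumps has the form
$$g=\sum_{i=0}^d a_i\mathbf 1_{(t_i,t_{i+1}]},\qquad 0=t_0\le t_1\le\dots\le t_{d+1}=1 .$$
We write $\mathcal S_d$ for the class of all densities of this form and $\mathcal F(M)$ for the class of all densities bounded by $M$. Put $\mathcal S_d(M):=\mathcal S_d\cap\mathcal F(M)$. With $\|\cdot\|$ the $L^2$-norm, the error of best approximation is
$$D_d(f):=\inf\{\|f-g\|^2: g\text{ is a step function with at most }d\text{ jumps}\}.$$

Ferger and Venz [11] proved, for fixed $d$ and under uniqueness and boundedness conditions, that least squares estimates the best approximation consistently. Their aim was a method adapted to step densities which remains meaningful for other densities and for unknown $d$. We ask how accurate such a method can be. The order $d\log(n/d)/n$ of the minimax risk is known (see Remark 3.6). Our subject is the constant.

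Besides the $L^2$-loss we use
$$H^2(f,g):=\|\sqrt f-\sqrt g\|^2,\qquad K(f,g):=\int_0^1\kappa(f(x),g(x))\,dx,\qquad \kappa(a,b):=a\log\frac ab-a+b .$$
Let $M>1$ be fixed, $d\ge2$ and $n/d\to\infty$. We show that the minimax risk is asymptotic to $\log(n/d)/n$ times

- $\lfloor d/2\rfloor$, for the loss $H^2$ on $\mathcal S_d$ and for the loss $K$ on $\mathcal S_d(M)$;
- $\max\Big\{\dfrac{(M-1)^2}{M\log M-M+1}\Big\lfloor\dfrac d2\Big\rfloor,\ 2M\Big\lfloor\dfrac{d-1}2\Big\rfloor\Big\}$, for squared $L^2$-loss on $\mathcal S_d(M)$.

Thus one logarithm is paid for each *pair* of jumps. Two jumps can hide a short bump at an unknown place. Conversely, once a rough estimate and every second jump are given, the other jumps and all levels cost only iterated logarithms. The maximum in the $L^2$-constant comes from the constraint $\int f=1$. Bumps are hardest to see on a background of height close to $M$, but it takes one jump to create such a background.

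Section 2 provides the components of our estimators. The minimax risks are determined in Section 3. In Section 4 the density need not be a step function and $d$ is unknown. There we bound the risk by $D_d(f)$, with factor one, plus a remainder whose constant is optimal for odd $d\ge3$ and for $d\to\infty$. Section 5 gives the exact constant for Gaussian regression with $d\ge2$ change points. The estimators are theoretical constructions, and no claim is made about their computational cost.

## 2. CONSTRUCTION OF THE ESTIMATORS

Each estimator is built in three steps. A small part of the data gives a preliminary estimate. A finite net is placed around it. The remaining data are used to aggregate the members of the net.

Throughout, $1\le d\le n$ and
$$L:=1+\log(n/d).$$
The letter $C$ denotes constants that depend at most on $M$. For $N\ge d$ and $k\ge0$,
$$\sum_{j\le k}\binom Nj\le\Big(\frac Nd\Big)^k\sum_j\binom Nj\Big(\frac dN\Big)^j\le\Big(\frac Nd\Big)^ke^d. \tag{1}$$
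We also need the standard inequalities
$$(\sqrt a-\sqrt b)^2\le\kappa(a,b)\le\big(2+\log^+(a/b)\big)(\sqrt a-\sqrt b)^2. \tag{2}$$
With $z=\sqrt{a/b}$, the first follows from $z\log z\ge z-1$. The second follows by differentiation for $z\le1$, and from $2\log z\le z-1/z$ for $z\ge1$. By (2) and Chernoff's bound, a Poisson variable $\xi$ with mean $\mu$ satisfies
$$P\big(\pm(\sqrt\xi-\sqrt\mu)\ge\sqrt x\big)\le e^{-x},\qquad x\ge0. \tag{3}$$

The upper bounds are proved in the *Poisson model with horizon $n$*. Here one observes a Poisson process on $(0,n]\times[0,1]$ with intensity $f(x)\,dt\,dx$. A *block* is its restriction to a time interval. Disjoint blocks are independent.

To return to the sample, attach $X_i$ to the $i$th arrival of an independent Poisson process of rate one, and use the horizon $n_1=n-\lceil n^{2/3}\rceil$. By (3), more than $n$ observations are needed with probability at most $\exp(-n^{1/3}/4)$. In that case we return the uniform density, whose loss is at most $C$ in each of our problems. The losses are convex, so averaging over the auxiliary process does not increase the risk. Since $1/n_1\le(1+Cn^{-1/3})/n$ for large $n$ and $Ln^{-1/3}\le C$, this passage only changes the remainder terms below.

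For finite measures $\mu,\mu'$ put
$$H_d(\mu,\mu')^2:=\sup\sum_I\big(\sqrt{\mu(I)}-\sqrt{\mu'(I)}\big)^2,$$
where the supremum is over the partitions of $(0,1]$ into at most $2d+1$ intervals $I=(x,y]$. We identify a density $f$ with its measure $P_f$. Then $H_d$ is a pseudometric, $H_d\le H$, and $H_d=H$ on $\mathcal S_d$.

**Lemma 2.1.** Let $\mathcal F$ be any class of densities. From a block of length $m\le n$ one can construct an estimator $\tilde f\in\mathcal F$ such that
$$E\exp\{mH_d(f,\tilde f)^2/384\}\le e^{dL}\qquad\text{for all }f\in\mathcal F .$$
In particular,
$$P\big(H_d(f,\tilde f)^2>1152\,dL/m\big)\le e^{-2dL},\qquad EH_d(f,\tilde f)^4\le C(dL/m)^2. \tag{4}$$

*Proof.* Let $\nu$ count the spatial coordinates of the points in the block, and put $T:=H_d(\nu,mP_f)^2$. Divide $(0,1]$ into $n$ intervals of $P_f$-measure $1/n$, called atoms. Given a partition with at most $2d$ cut points, add the endpoints of the atoms that are cut. By the Cauchy–Schwarz inequality this does not decrease the sum. The pieces of a cut atom $A$ contribute at most
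$$\nu(A)+m/n\le2\big(\sqrt{\nu(A)}-\sqrt{m/n}\big)^2+3 .$$
Hence $T\le2T'+6d$, where $T'$ is the maximum of the sum over partitions with at most $4d$ cut points, all of them endpoints of atoms.

By (1) there are at most $e^{4dL}$ such partitions. For each of them the summands are independent, and (3) gives $E\exp\{(\sqrt\xi-\sqrt\mu)^2/2\}\le3$. Therefore
$$Ee^{T/4}\le e^{3d/2}\,3^{5d}\,e^{4dL}\le e^{11dL}.$$
Choose $\tilde f$ from a countable $H$-dense subset of $\mathcal F$ so that $H_d(\tilde f,\nu/m)$ is within $m^{-1/2}$ of its infimum over $\mathcal F$. Then $mH_d(f,\tilde f)^2\le(2\sqrt T+1)^2\le8T+2$. Thus $E\exp\{mH_d(f,\tilde f)^2/32\}\le e^{12dL}$, and Jensen's inequality finishes the proof. □

Let $\Gamma_N:=\{0,1/N,\dots,1\}$. For $P\subset\Gamma_N$, let $\mathcal B(P)$ be the set of step functions that have all their jumps in $\Gamma_N$ and at most one jump strictly between any two neighbouring points of $P\cup\{0,1\}$.

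**Lemma 2.2.** Let $N\ge d$, $|P|\le2d$ and $0<\delta\le r$. The set $\{u\in\mathcal B(P):\|u\|\le r\}$ can be covered by at most
$$\exp\Big\{Cd\log\Big(\frac{2r}\delta\Big(1+\log\frac Nd\Big)\Big)\Big\}$$
closed balls of radius $\delta$ whose centres are step functions.

*Proof.* Add to $P$ the multiples of $\lceil N/d\rceil/N$ in $(0,1)$. This enlarges $\mathcal B(P)$ and leaves at most $3d$ gaps, each of length at most $2/d$. Each cell of $u$ within a gap shares an endpoint with that gap. So $u$ is a linear combination of the indicators of at most $6d$ disjoint intervals. Each has one prescribed endpoint and a length in $[1/N,2/d]$.

Put $\vartheta:=\delta/(2r)$. Shorten each interval at its other end to the largest possible length of the form $(1+\vartheta^2)^j/N$, $j\ge0$, and set $u$ equal to zero on the removed parts. At most the fraction $\vartheta^2$ of each interval is removed. The new function $u'$ therefore satisfies $\|u-u'\|\le\delta/2$ and $\|u'\|\le r$.

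Each shortened interval is absent or has one of at most $C\vartheta^{-2}(1+\log(N/d))$ lengths. Given these choices, $u'$ lies in a ball of radius $r$ in a space of dimension at most $6d$. Such a ball is covered by $(1+4r/\delta)^{6d}$ balls of radius $\delta/2$. □

The lemma is applied as follows. Let $g$ and $\tilde g$ be step functions with at most $d$ jumps, all in $\Gamma_N$. Let $J$ consist of every second jump of $g$. Then
$$g-\tilde g\in\mathcal B\big(J\cup\{\text{jumps of }\tilde g\}\big). \tag{5}$$
If $J$ starts with the second jump, then $|J|\le\lfloor d/2\rfloor$. If $J$ is required to contain a specified jump of $g$, it has at most $\lfloor(d-1)/2\rfloor$ further elements.

A *dictionary* is a finite family $\mathcal D$ of bounded functions with weights $\pi_g>0$ such that $\sum_g\pi_g\le1$.

**Lemma 2.3.** Let $f$ be a bounded density and $\mathcal D$ a dictionary, and let a block of length $T$ be observed. In each of the following cases there is an estimator $\hat f$ in the convex hull of $\mathcal D$ which satisfies the stated bound for all $g\in\mathcal D$.

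(a) If $f\le M$ with $M$ known, then
$$E\|\hat f-f\|^2\le\|g-f\|^2+\frac{2M}T\log\frac1{\pi_g}.$$

(b) If the members of $\mathcal D$ have a positive lower bound, then
$$EK(f,\hat f)\le K(f,g)+\frac1T\log\frac1{\pi_g}.$$

(c) Under the assumption of (b), for any given $\eta\in(0,1)$,
$$(1-\eta)EH^2(f,\hat f)\le\Big(5+4\log\frac1\eta\Big)H^2(f,g)+\frac1T\log\frac1{\pi_g}.$$

*Proof.* Let $A(a,b)>0$ and $B(a,b)$ be Lipschitz functions, for $a,b$ in a compact interval containing all values of the dictionary. Suppose that
$$\sum_jw_j\big\{y\,(A(a_j,b)-1)-B(a_j,b)\big\}\le0 \tag{6}$$
whenever $(w_j)$ is a probability vector, $b=\sum_jw_ja_j$, and $y$ is a value of $f$.

Start with $W_g(0)=\pi_g$ and put
$$S:=\sum_gW_g,\qquad w_g(t):=\frac{W_g(t-)}{S(t-)},\qquad h_t:=\sum_gw_g(t)g .$$
At an observed point $(t,x)$ multiply $W_g$ by $A(g(x),h_t(x))$. Between observations let
$$\frac d{dt}\log W_g=-\int_0^1B(g,h_t)\,dx .$$
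The right-hand side is bounded and Lipschitz in $(\log W_g)_g$. So the weights are well defined, and $h_t$ is predictable. The compensation formula, the inequality $\log z\le z-1$ and (6) give
$$E\log S(T)\le E\int_0^T\!\!\int_0^1\Big\{f\log\sum_gw_gA(g,h_t)-\sum_gw_gB(g,h_t)\Big\}\,dx\,dt\le0 .$$
Since $W_g\le S$, the compensation formula for $\log W_g$ yields
$$E\int_0^T\!\!\int_0^1\big\{f\log A(g,h_t)-B(g,h_t)\big\}\,dx\,dt\le\log\frac1{\pi_g}. \tag{7}$$
We take $\hat f:=T^{-1}\int_0^Th_t\,dt$. By convexity of the losses, it remains to choose $A$ and $B$ and to bound $y\log A-B$ from below.

(a) Put $z:=(a-b)/M$. Let $c(z):=z-\log(1+z)$ for $z\ge0$ and $c(z):=0$ for $z<0$. Choose
$$A:=e^{z-c(z)},\qquad B:=\frac{a^2-b^2}{2M}-Mc(z).$$
Thus $A=1+z$ for $z\ge0$ and $A=e^z$ for $z<0$. In both cases
$$0\le c(z)\le z^2/2,\qquad A-1-z+c(z)\le z^2/2 .$$
In (6) we have $\sum w_jz_j=0$ and $\sum w_j(a_j^2-b^2)=M^2\sum w_jz_j^2$. So the two displayed bounds give (6) for $y=0$ and $y=M$, and hence for all $y\in[0,M]$. Moreover,
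$$y\log A-B=\frac{(b-y)^2-(a-y)^2}{2M}+(M-y)c(z).$$
The last term is nonnegative, and (a) follows from (7).

(b), (c) For $\eta\in[0,1)$ choose $A:=\eta+(1-\eta)a/b$ and $B:=(1-\eta)(a-b)$. Then (6) holds with equality. Concavity of the logarithm gives
$$y\log A-B\ge(1-\eta)\{\kappa(y,b)-\kappa(y,a)\}.$$
With $\eta=0$ this proves (b).

Let $\eta>0$. If $y\le4a$, then by (2) the right-hand side is at least $(1-\eta)(\sqrt y-\sqrt b)^2-4(\sqrt y-\sqrt a)^2$. If $y>4a$, we use instead
$$y\log A-B\ge y\log\eta+(1-\eta)b-a\ge(1-\eta)(y+b)-y\Big(\frac54+\log\frac1\eta\Big),$$
together with $y+b\ge(\sqrt y-\sqrt b)^2$ and $y\le4(\sqrt y-\sqrt a)^2$. This proves (c). □

**Remark 2.4.** Part (b) is the progressive mixture rule of Barron, Catoni and Yang [7, 18] in continuous time. Inequalities like (a), with other constants, are in [5, 13], and updates by a factor $1+z$ are familiar from [8]. The use of $1+z$ on one side and $e^z$ on the other is what gives the constant $2M$ for arbitrary $f\le M$. Covering only a neighbourhood of the unknown density goes back to Le Cam [14].

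## 3. EXACT MINIMAX RISKS

By Taylor's formula,
$$q(a,b):=\frac{(a-b)^2}{\kappa(a,b)}=\Big(\int_0^1\frac{1-z}{za+(1-z)b}\,dz\Big)^{-1}. \tag{8}$$
The last expression is continuous and increasing in both variables. We have
$$q(M,M)=2M,\qquad q(M,1)=\frac{(M-1)^2}{M\log M-M+1}.$$
In the following theorem the infima are over all estimators, based on $X_1,\dots,X_n$, whose values are densities.

**Theorem 3.1.** Fix $M>1$. Let $d=d_n\ge2$ and $n/d\to\infty$. Then
$$\inf_{\hat f}\sup_{f\in\mathcal S_d}EH^2(f,\hat f)\sim\Big\lfloor\frac d2\Big\rfloor\frac{\log(n/d)}n, \tag{9}$$
$$\inf_{\hat f}\sup_{f\in\mathcal S_d(M)}EK(f,\hat f)=\Big\lfloor\frac d2\Big\rfloor\frac{\log(n/d)}n+O\Big(\frac{d\log\log(n/d)}n\Big), \tag{10}$$
$$\inf_{\hat f}\sup_{f\in\mathcal S_d(M)}E\|\hat f-f\|^2\sim\max\Big\{q(M,1)\Big\lfloor\frac d2\Big\rfloor,\ 2M\Big\lfloor\frac{d-1}2\Big\rfloor\Big\}\frac{\log(n/d)}n. \tag{11}$$

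We first prove three upper bounds in the Poisson model, and then the lower bounds. We may assume that $L$ exceeds a large constant depending on $M$.

Nets will be built for $s:=\sqrt f$. To turn a bounded function $v$ into a density, put
$$g_v:=(1-\omega)\frac{v^2}{\|v\|^2}+\omega,\qquad\omega:=\frac d{nL},$$
with $g_v:=1$ if $\|v\|=0$. Since $\big\|s-v/\|v\|\big\|\le2\|s-v\|$, convexity gives
$$H^2(f,g_v)\le4\|s-v\|^2+2\omega. \tag{12}$$

We say that $f$ has a *visible jump* if there is an interval $I$ with
$$|I|\le\frac{L^5}n\qquad\text{and}\qquad\inf_{c\in\mathbb R}\int_I(s-c)^2\,dx\ge\frac{dL^3}n .$$

**Lemma 3.2.** There is a density estimator $\hat f$ such that, for all $f\in\mathcal S_d(M)$,
$$EK(f,\hat f)\le\frac{k\log(n/d)+Cd\log L}n$$
with $k=\lfloor d/2\rfloor$. If $f$ has a visible jump, the same estimator satisfies this bound with $k=\lfloor(d-1)/2\rfloor$.

*Proof.* Apply Lemma 2.1 to $\mathcal S_d(M)$ and a first block of length $n/L$. Let $N:=\lceil nL\rceil$, and for a step function $u$ write $u^\circ(x):=u(\lceil Nx\rceil/N)$. This operation moves the jumps to $\Gamma_N$. Put $\tilde s:=(\sqrt{\tilde f})^\circ$.

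Rounding changes each of $s$ and $\sqrt{\tilde f}$ by at most $Md/N$ in squared norm. By (4), on an event $\Omega_0$ of probability at least $1-e^{-2dL}$, the functions $s$, $s^\circ$ and $\tilde s$ have mutual distances at most $r$, where $r^2=CdL^2/n$.

Let $\mathcal J_1$ consist of all sets of at most $k_1:=\lfloor d/2\rfloor$ interior points of $\Gamma_N$. Let $\mathcal J_2$ consist of all sets formed by at most $k_2:=\lfloor(d-1)/2\rfloor$ such points and one more grid point within distance $L^5/n$ of a jump of $\tilde s$. For $J\in\mathcal J_i$ apply Lemma 2.2 with $P=J\cup\{\text{jumps of }\tilde s\}$ and $\delta^2=\omega$. Add $\tilde s$ to all the centres, and call the resulting set $V_i$.

There are at most $CdL^6$ choices for the extra point in $\mathcal J_2$. Hence (1) gives
$$\log|V_i|\le k_i\log(n/d)+Cd\log L,\qquad i=1,2 .$$

On $\Omega_0$, by (5), the set $V_1$ contains a $v$ with $\|s^\circ-v\|\le\delta$. Suppose that $f$ has a visible jump with interval $I$. Since $r^2<dL^3/n$, neither $s^\circ$ nor $\tilde s$ is constant on $I$. So a jump of $s^\circ$ lies within $L^5/n$ of a jump of $\tilde s$, and by (5) the set $V_2$ also contains such a $v$. For these $v$, (2) and (12) yield
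$$K(f,g_v)\le C\big(2+\log(M/\omega)\big)\omega\le Cd/n .$$

Give the weight $1/(2|V_i|)$ to $g_v$, $v\in V_i$. Apply Lemma 2.3(b), conditionally on the first block, to the remaining block of length $n(1-1/L)$. This gives the required bound on $\Omega_0$.

Since $\hat f$ is a density and $\hat f\ge\omega$, we always have $K(f,\hat f)\le\log(M/\omega)\le CL$. The complement of $\Omega_0$ thus contributes at most $CLe^{-2L}\le Cd/n$. □

Replacing $\hat f$ by $\bar f:=\min(\hat f,M)$ does not increase $\kappa(f,\cdot)$ at any point. Hence (8) gives
$$\|\bar f-f\|^2\le2M\,K(f,\hat f). \tag{13}$$
For fixed even $d$ this needs to be improved.

**Lemma 3.3.** Let $d\ge2$ be fixed and $0<\gamma<(M-1)/2$. There is an estimator whose $L^2$-risk, uniformly on $\mathcal S_d(M)$, is at most
$$(1+o(1))\max\Big\{q(M,1+2\gamma)\Big\lfloor\frac d2\Big\rfloor,\ 2M\Big\lfloor\frac{d-1}2\Big\rfloor\Big\}\frac{\log n}n .$$

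*Proof.* We may use the horizon $n+n/\sqrt L$, since this affects the bound only by a factor $1+o(1)$. Compute $\bar f$ from the first block of length $n$. Put $U:=\{\bar f>1+2\gamma\}$ and $Q:=\lfloor n|U|\rfloor+1$.

Choose $Q-1$ points that divide $U$ into parts of equal measure. Consider the step functions $g$ with at most $d$ jumps, all at these points, and with levels in $\{0,M/Q,\dots,M\}$. There are at most $(Q+1)^{2d+1}$ of them. One of them satisfies
$$\int_U(f-g)^2\,dx\le\frac{dM^2}n+\frac{|U|M^2}{Q^2}\le\frac{(d+1)M^2}n. \tag{14}$$
Form a dictionary from $\bar f$, with weight $1/2$, and the functions $\bar f\mathbf 1_{U^c}+g\mathbf 1_U$, which share the weight $1/2$ equally. Apply Lemma 2.3(a) to the last block, of length $n/\sqrt L$.

If $f$ has a visible jump, compare with $\bar f$. By Lemma 3.2 and (13) the risk is at most $(2M\lfloor(d-1)/2\rfloor+o(1))\log n/n$.

Suppose that $f$ has no visible jump. Call a cell of $f$ *long* if its length is at least $L^4/n$. Let $x$ and $y$ be the values of $s$ on two successive long cells. Take pieces of length $L^4/n$ of both cells, together with the short cells between them. They form an interval of length at most $L^5/n$. Therefore
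$$(x-y)^2L^4/(2n)<dL^3/n .$$
So the values of $s$ on all long cells differ by $o(1)$. The long cells have total length $1-o(1)$ and $\int f=1$. Consequently $f\le1+\gamma$ on all long cells for large $n$, uniformly in $f$.

On the intersection of $U$ with the long cells, $\kappa(f,\bar f)$ is thus bounded below by a positive constant. Lemma 3.2 gives $E|U|=O(L^4/n)$, and by Jensen's inequality $E\log(Q+1)=O(\log L)$.

On $U^c$ we have $(f-\bar f)^2\le q(M,1+2\gamma)\,\kappa(f,\bar f)$ by (8). Comparison with the member of the dictionary given by (14) bounds the risk by
$$q(M,1+2\gamma)\,EK(f,\bar f)+O(\sqrt L\log L/n).$$
Another application of Lemma 3.2 completes the proof. □

Without a bound on the levels, no Hellinger neighbourhood of the uniform density in $\mathcal S_d$ is totally bounded, because spikes can be arbitrarily narrow. We use observations to locate such spikes.

**Lemma 3.4.** There is a density estimator $\hat f$ such that, for all $f\in\mathcal S_d$,
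$$EH^2(f,\hat f)\le\frac{\lfloor d/2\rfloor\log(n/d)+Cd\sqrt L\log L}n,$$
with an absolute constant $C$.

*Proof.* Put $m:=n/\sqrt L$. A first block of length $m$ gives $\tilde f\in\mathcal S_d$ by Lemma 2.1. Let $\tilde F$ be its distribution function and $\tilde s:=\sqrt{\tilde f}$. Let $\nu$ count the spatial coordinates of the points in a second block of length $m$.

The jumps of $f$ and $\tilde f$ divide $(0,1]$ into at most $2d+1$ cells. Call a cell *high* if $f>4\tilde f$ on it, and let $U$ be the union of the high cells. On $U$ we have $s/2\le s-\tilde s\le s$, so $P_f(U)\le4\|s-\tilde s\|^2$. With $r^2:=1152\,dL/m$, let
$$\Omega_0:=\big\{\|s-\tilde s\|\le r,\quad\nu((0,1])\le n,\quad\nu(U)\le5000\,dL\big\}.$$
By (3) and (4), $P(\Omega_0^c)\le Cd/n$. We now describe $s$ on $\Omega_0$ by a finite list of choices. The possible choices depend only on the first two blocks.

*Step 1: every second jump.* Define the label of $t\in[0,1]$ as the pair $(\lfloor n\tilde F(t)\rfloor,\nu((0,t]))$. Both coordinates are nondecreasing in $t$, so there are at most $2n+1$ labels. We specify the set of labels of the second, fourth, … jumps of $f$. By (1) the number of choices is at most $(3n/d)^{\lfloor d/2\rfloor}e^d$.

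*Step 2: the part outside $U$.* Put $\varphi:=s/\tilde s-1$ on $U^c\cap\{\tilde s>0\}$ and $\varphi:=0$ elsewhere. Then $|\varphi|\le1$ and
$$s=\tilde s+\tilde s\varphi+(s-\tilde s)\mathbf 1_U. \tag{15}$$
The linear map $v\mapsto\tilde s\cdot(v\circ\tilde F)$ preserves the $L^2$-norm. It sends $\psi:=\varphi\circ\tilde F^{-1}$ to $\tilde s\varphi$, where $\tilde F^{-1}$ is the quantile function.

Put $\psi^\circ(z):=\psi(\lceil nz\rceil/n)$. Then $\|\psi-\psi^\circ\|^2\le8d/n$ and $\|\psi^\circ\|\le2r$. The jumps of $\psi^\circ$ are among the points $\lfloor n\tilde F(t)\rfloor/n$, where $t$ is a jump of $f$ or of $\tilde f$.

Let $P$ consist of those points that come from the jumps of $\tilde f$ and from the even-numbered jumps of $f$. It is determined by Step 1. Between two odd-numbered jumps of $f$ there is an even-numbered one, so $\psi^\circ\in\mathcal B(P)$. By Lemma 2.2 with $N=n$ and $\delta^2=d/n$, one of $e^{Cd\log L}$ functions $v_1$ satisfies $\|\psi^\circ-v_1\|\le\delta$.

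*Step 3: the high cells.* For a high cell $I$, let $I'$ be the interval from the first to the last point of $\nu$ in $I$. Let $I'$ be empty if $\nu(I)<2$. Put $Z:=\sum_IP_f(I\setminus I')$, where the sum is over the high cells.

Given the first block, the cells are fixed, and on the scale of $P_f$ the points form a Poisson process of rate $m$. Therefore $EZ\le2(2d+1)/m$. The function $u:=\sum_I(s-\tilde s)\mathbf 1_{I'}$ satisfies
$$\|u\|\le r,\qquad\|(s-\tilde s)\mathbf 1_U-u\|^2\le Z .$$

Every cell has an endpoint $t$ that is $0$, $1$, a jump of $\tilde f$, or an even-numbered jump of $f$. For these $t$ the rank $\nu((0,t])$ is known after Step 1. There are at most $2d+2$ such ranks. The interval $I'$ is determined by this rank, by the side of $t$ on which $I$ lies, and by $\nu(I)$.

Each combination of a rank and a side belongs to at most one cell that contains a point. So the family of the $I'$ is determined by $4d+4$ nonnegative integers with sum at most $5000\,dL$. This gives at most $e^{Cd\log L}$ choices. For each of them, cover the ball of radius $r$ in the span of the $\mathbf 1_{I'}$ by $(1+2r/\delta)^{4d+4}$ balls of radius $\delta$. Then one of $e^{Cd\log L}$ functions $v_2$ satisfies $\|u-v_2\|\le\delta$.

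*Step 4: aggregation.* Let $V$ be the set of all functions $\tilde s+\tilde s\cdot(v_1\circ\tilde F)+v_2$ obtained from these choices. If $\nu((0,1])>n$, let $V:=\{1\}$. Then
$$\log|V|\le\lfloor d/2\rfloor\log(n/d)+Cd\log L .$$
By (15), on $\Omega_0$ some $v\in V$ satisfies $\|s-v\|^2\le C(d/n+Z)$.

Apply Lemma 2.3(c) to the remaining block, with $\eta=1/L$ and equal weights on the $g_v$. By (12),
$$\Big(1-\frac1L\Big)EH^2(f,\hat f)\le\frac{Cd\log L}m+\frac{\lfloor d/2\rfloor\log(n/d)+Cd\log L}{n-2m}+2P(\Omega_0^c).$$
Since $m=n/\sqrt L$, the assertion follows. □

For the lower bounds we return to the sample $X_1,\dots,X_n$.

**Lemma 3.5.** Under the assumptions of Theorem 3.1, every estimator satisfies
$$\sup_{f\in\mathcal S_d(M)}EH^2(f,\hat f)\ge\Big\lfloor\frac d2\Big\rfloor\frac{L-2\log L-C}n$$
for large $n$. Moreover, the left-hand side of (11) is at least $1-o(1)$ times its right-hand side.

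*Proof.* Divide an interval $[0,\ell]$ into $k$ equal parts, where $1\le k\le d$. In each part fix $Q:=\lfloor\ell/(kw)\rfloor$ disjoint intervals of length $w$, called boxes. Select one box in each part, uniformly and independently. Let $f$ equal $a$ on the selected boxes, $b_n$ on the rest of $[0,\ell]$, and a constant on $(\ell,1]$. The levels will be chosen so that $\int f=1$. They do not depend on the selection.

Under the posterior the parts remain independent. Within a part, the probability $\pi_i$ of box $i$ is proportional to $(a/b_n)^{N_i}$. Here $N_i$ is the number of observations in the box, and $0^0=1$.

Let $\chi$ be the identity or the square root, and let $\theta$ be the selected box of the first part. For the loss $\|\chi(\hat f)-\chi(f)\|^2$, the Bayes risk is at least the expected integrated posterior variance. This equals
$$kw\,(\chi(a)-\chi(b_n))^2\,E\sum_i\pi_i(1-\pi_i)=kw\,(\chi(a)-\chi(b_n))^2\,(1-E\pi_\theta). \tag{16}$$

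We bound $E\pi_\theta$ conditionally on the selection. If $a=0$, call an unselected box of the first part a *rival* when it is empty, and put $\beta:=0$. If $a>b_n$, fix an integer $j$, call such a box a rival when $N_i\ge j$, and put $\beta:=P(N_\theta>j)$. Let $Y$ be the number of rivals. Outside an event of probability $\beta$ we have $\pi_\theta\le1/(1+Y)$.

The conditional law of one multinomial count is stochastically decreasing in another. So the indicators of being a rival have nonpositive covariances, and $\operatorname{Var}Y\le EY$. Chebyshev's inequality gives
$$E\pi_\theta\le\beta+6/EY. \tag{17}$$

*Hellinger loss.* Take $\ell=1$, $k=\lfloor d/2\rfloor$ and $a=0$. With $\mu:=L-2\log L$, put $b_n:=1+k\mu/n$ and $w:=\mu/(nb_n)$. Then $\int f=1$, and $f\in\mathcal S_d(M)$ for large $n$. Also $Q\ge n/(k\mu)\ge e^{L-1}/L$, so
$$EY=(Q-1)(1-\mu/n)^n\ge L/C .$$
By (16) and (17) the Bayes risk is at least $(k\mu/n)(1-C/L)$. This is the first assertion.

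*$L^2$-loss.* Take $a=M$, and fix $b\in[1,M)$ and $\gamma\in(0,1)$. Put
$$w:=\frac{(1-\gamma)L}{n\,\kappa(M+\gamma,b)},\qquad j:=\lceil(M+\gamma)nw\rceil .$$
Then $nw\to\infty$, $nw^2\to0$ and $dw\to0$. We use two configurations.

1. Let $b=1$, $\ell=1$, $k=\lfloor d/2\rfloor$ and $b_n=(1-Mkw)/(1-kw)$. There are at most $2k\le d$ jumps.
2. If $d\ge3$, let $1<b<M$, $b_n=b$, $\ell=1/(2M)$ and $k=\lfloor(d-1)/2\rfloor$. The level on $(\ell,1]$ that makes $\int f=1$ lies in $[0,1]$. There are at most $2k+1\le d$ jumps.

In both cases $f\in\mathcal S_d(M)$ for large $n$, $b_n\to b$, $\beta\to0$ and $\log Q\ge(1-o(1))L$. By Stirling's formula an unselected box satisfies
$$P(N_i=j)=\exp\{-(1+o(1))\,nw\,\kappa(M+\gamma,b)\}=\exp\{-(1-\gamma+o(1))L\}.$$
Hence $EY\to\infty$. By (16) and (17) the Bayes risk is at least
$$(1-\gamma-o(1))\,\frac{(M-b)^2}{\kappa(M+\gamma,b)}\,\frac{kL}n .$$
Let $\gamma\downarrow0$, and in the second configuration let $b\uparrow M$ afterwards. By (8) we obtain the two terms of the maximum in (11). □

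*Proof of Theorem 3.1.* All lower bounds follow from Lemma 3.5, because $\mathcal S_d(M)\subset\mathcal S_d$ and $K\ge H^2$. The upper bounds in (9) and (10) are Lemmas 3.4 and 3.2, transferred to the sample as in Section 2.

For (11), projection onto the closed convex set $\mathcal F(M)$ turns any estimator into a density without increasing its $L^2$-loss. By passing to subsequences we may assume that $d$ is constant or that $d\to\infty$. In the first case use Lemma 3.3 and let $\gamma\downarrow0$. In the second case $\lfloor d/2\rfloor\sim\lfloor(d-1)/2\rfloor$, so Lemma 3.2 and (13) suffice. □

**Remark 3.6.** Birgé and Massart [6] showed that a logarithmic factor is unavoidable for histograms with unknown cells. Upper bounds of order $d\log(n/d)/n$ come from model selection over partitions of a grid [4] and, for free jump positions and unbounded levels, from $\rho$-estimation [3]. See [9] for recent minimum distance methods under Hellinger loss. To our knowledge, matching constants were not known.

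That a short interval of unknown position and length costs only one logarithm is well known in multiscale testing [1, 16]. The prior in Lemma 3.5 is an adaptation of the standard block prior for sparse normal means, a problem whose exact constant goes back to [10].

**Remark 3.7.** Both terms of the maximum in (11) occur. For $M=2$ and $d=2,\dots,7$ the constants are approximately $2.59,\ 4,\ 5.18,\ 8,\ 8,\ 12$. For $d=1$, Lemma 3.2 and (13) give the bound $O(\log\log n/n)$ for the Kullback–Leibler and $L^2$ risks on $\mathcal S_1(M)$. We do not determine the constant in that case.

## 4. BEST APPROXIMATION WITH AN UNKNOWN NUMBER OF STEPS

Now $f$ is an arbitrary density bounded by $M$. Its best approximation need not be unique.

**Theorem 4.1.** Let $M>1$ and $0<\varepsilon\le1/2$. There is a density estimator $\hat f$, depending only on the sample, $M$ and $\varepsilon$, such that for all $f\in\mathcal F(M)$ and all $1\le d\le n$,
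$$E\|\hat f-f\|^2\le D_d(f)+\frac{2M}{(1-\varepsilon)n}\Big\{\Big\lfloor\frac d2\Big\rfloor\log\frac nd+Cd\log\frac{1+\log(n/d)}\varepsilon\Big\}. \tag{18}$$
The constant $C$ depends only on $M$.

The new difficulty is that a preliminary estimate may be far from every best approximation. The next lemma shows that a suitable midpoint then has so small an error that it pays for a large dictionary.

Let $\mathcal G_d$ be the set of all real step functions with at most $d$ jumps, all in $\Gamma_n$. Put $D_d^\circ(f):=\min_{g\in\mathcal G_d}\|f-g\|^2$. For a partition $t$, let $\Pi_t$ be the orthogonal projection onto the functions that are constant on its cells. Define
$$\|u\|_*^2:=\max_t\|\Pi_tu\|^2=\max_t\sum_{I\in t}\frac{(\int_Iu)^2}{|I|},$$
where $t$ has at most $2d$ cut points, all in $\Gamma_n$. The sum is the square of the criterion used in [11].

**Lemma 4.2.** Let $h\in L^2$, $\lambda>0$ and $\sigma^2\ge\lambda dL$. There is a dictionary, depending only on $h,n,d,\lambda,\sigma$, such that for every $f\in L^2$, with $x:=\|h-f\|_*$,
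$$\min_g\Big\{\|g-f\|^2+\lambda\log\frac1{\pi_g}\Big\}\le D_d^\circ(f)+\lambda\Big\{\Big\lfloor\frac d2\Big\rfloor\log\frac nd+Cd\log\frac{2\sigma^2}{\lambda d}\Big\}+4x^2\mathbf 1_{\{x>\sigma\}} .$$
Here $C$ is an absolute constant.

*Proof.* For $g,g'\in\mathcal G_d$ we have $|\langle g-g',h-f\rangle|\le x\|g-g'\|$. Expanding the squares shows that
$$\|g-h\|\le\|g'-h\|\quad\Longrightarrow\quad\|g-f\|^2\le\|g'-f\|^2+2x\|g-g'\|. \tag{19}$$
Let $g_0$ be a best approximation of $h$ in $\mathcal G_d$. The dictionary has two parts. Each has total weight $1/2$, spread uniformly over its members.

The first part consists of the functions $(g_0+\Pi_th)/2$, where $t$ has at most $d$ cut points in $\Gamma_n$. By (1) it has at most $e^{dL}$ members. Each of them satisfies $\lambda\log(1/\pi_g)\le2\lambda dL\le2\sigma^2$.

For the second part, cover the compact set $\mathcal K:=\{g\in\mathcal G_d:\|g-g_0\|\le7\sigma\}$ by closed balls of radius $\delta:=\lambda d/\sigma$. By (1), (5) and Lemma 2.2, the logarithm of the number of balls needed is at most
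$$\Big\lfloor\frac d2\Big\rfloor\log\frac nd+Cd\log\frac{2\sigma^2}{\lambda d}. \tag{20}$$
Here we used $L\le\sigma^2/(\lambda d)$. From each nonempty intersection of a ball with $\mathcal K$, select a function closest to $h$.

Let $g^*=\Pi_{t^*}f$ be a best approximation of $f$ in $\mathcal G_d$. Put $g_1:=\Pi_{t^*}h$ and $\rho:=\|g_0-g_1\|$. Then $\|g_1-g^*\|\le x$, and $\|g_1-f\|^2\le D_d^\circ(f)+x^2$ by orthogonality. The parallelogram identity and (19) give
$$\Big\|\frac{g_0+g_1}2-f\Big\|^2\le D_d^\circ(f)+x^2+x\rho-\frac{\rho^2}4\le D_d^\circ(f)+2x^2. \tag{21}$$

If $x>\sigma$, this midpoint shows that the minimum in the lemma is at most $D_d^\circ(f)+4x^2$.

If $x\le\sigma$ and $\rho\ge6\sigma$, then $x^2+x\rho-\rho^2/4\le-2\sigma^2$. By (21) the minimum is at most $D_d^\circ(f)$.

If $x\le\sigma$ and $\rho<6\sigma$, then $g^*\in\mathcal K$. Let $g$ be the function selected from a ball that contains $g^*$. By (19),
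$$\|g-f\|^2\le D_d^\circ(f)+4\sigma\delta=D_d^\circ(f)+4\lambda d .$$
Together with (20) this completes the proof. □

*Proof of Theorem 4.1.* We work in the Poisson model. For each $d$, apply Lemma 2.1 to $\mathcal F(M)$ and the first block of length $\varepsilon n$, and call the result $h_d$. The integrals of $f$ and $h_d$ over an interval $I$ are at most $M|I|$. Hence
$$x^2:=\|h_d-f\|_*^2\le4M\,H_d(f,h_d)^2 .$$
Put $\lambda:=2M/((1-\varepsilon)n)$ and $\sigma^2:=\lambda d(L/\varepsilon)^2$. By (4) we have $Ex^4\le C(\lambda dL/\varepsilon)^2$. Therefore
$$Ex^2\mathbf 1_{\{x>\sigma\}}\le Ex^4/\sigma^2\le C\lambda d. \tag{22}$$

Take the dictionary of Lemma 4.2 for each $d=1,\dots,n$, multiply its weights by $2^{-d}$, and form the union. Apply Lemma 2.3(a) to the remaining block, of length $(1-\varepsilon)n$, and project the result onto $\mathcal F(M)$. By Lemma 4.2 and (22), we obtain (18) with $D_d^\circ(f)$ in place of $D_d(f)$.

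In the definition of $D_d(f)$ we may restrict the levels to $[0,M]$. Rounding the jumps to $\Gamma_n$ then shows that $D_d^\circ(f)\le D_d(f)+M^2d/n$.

Finally we pass to the sample as in Section 2. In doing so we may assume that $n$ is large and $d\le n/4$. Otherwise (18) is trivial for large $C$, because the loss never exceeds $2M$. □

**Corollary 4.3.** Fix $M>1$ and a sequence $\bar d_n=o(n)$ with $\bar d_n\ge2$. There is an estimator such that, uniformly in $f\in\mathcal F(M)$ and $2\le d\le\bar d_n$,
$$E\|\hat f-f\|^2\le D_d(f)+(2M+o(1))\Big\lfloor\frac d2\Big\rfloor\frac{\log(n/d)}n .$$
Moreover, if $d=d_n\ge2$, $n/d\to\infty$, and either $d$ is odd or $d\to\infty$, then
$$\inf_{\hat f}\sup_{f\in\mathcal F(M)}\big\{E\|\hat f-f\|^2-D_d(f)\big\}\sim2M\Big\lfloor\frac d2\Big\rfloor\frac{\log(n/d)}n. \tag{23}$$

*Proof.* Take $1/\varepsilon=1+\log(n/\bar d_n)$ in Theorem 4.1. Then $\varepsilon\to0$, and $\log(L/\varepsilon)\le2\log L=o(L)$ uniformly in $d\le\bar d_n$. The lower bound in (23) follows from (11), because $D_d$ vanishes on $\mathcal S_d(M)$. □

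**Remark 4.4.** For odd or growing $d$, (11) and (23) show that neither misspecification nor ignorance of $d$ costs anything to first order. For fixed even $d$ we have shown only that the constant in (23) lies between the constant in (11) and $Md$.

The midpoints in Lemma 4.2 are borrowed from Audibert's star estimator [2]. Selecting an empirical minimizer in each ball of a cover, and then aggregating these, is the idea of Rakhlin, Sridharan and Tsybakov [15].

## 5. REGRESSION WITH CHANGE POINTS

Let $Y_i=\theta_i+\xi_i$, $1\le i\le n$, with independent standard normal errors. Let $\Theta_d$ be the set of vectors with $\theta_i\ne\theta_{i+1}$ for at most $d$ indices, and let $|\cdot|$ be the Euclidean norm. The minimax risk on $\Theta_d$ is known to have the order $d\log(en/d)$ for $d\ge2$, and $\log\log n$ for $d=1$; see [12, 17]. There is no normalization constraint here, and our method gives the exact constant for both parities.

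**Theorem 5.1.** For $0<\varepsilon\le1/2$ there is an estimator such that, for all $\theta\in\mathbb R^n$ and $1\le d\le n$,
$$E|\hat\theta-\theta|^2\le\min_{\theta'\in\Theta_d}|\theta'-\theta|^2+\frac2{1-\varepsilon}\Big\{\Big\lfloor\frac d2\Big\rfloor\log\frac nd+Cd\log\frac L\varepsilon\Big\},$$
with an absolute constant $C$. If $d=d_n\ge2$ and $n/d\to\infty$, then
$$\inf_{\hat\theta}\sup_{\theta\in\Theta_d}E|\hat\theta-\theta|^2\sim2\Big\lfloor\frac d2\Big\rfloor\log\frac nd .$$

*Proof.* Identify vectors with step functions on the cells of $\Gamma_n$. Then $|\cdot|^2=n\|\cdot\|^2$ and $\Theta_d=\mathcal G_d$. Adding an independent $n$-dimensional Brownian bridge to $tY$ produces $Y(t)=t\theta+W(t)$, $0\le t\le1$, with a standard Brownian motion $W$.

Put $h:=Y(\varepsilon)/\varepsilon$ and $x:=\|h-\theta\|_*$. By (1), $\varepsilon nx^2$ is a maximum of at most $e^{2dL}$ chi-square variables, each with at most $2d+1$ degrees of freedom. Hence $E\exp(\varepsilon nx^2/4)\le e^{CdL}$. So (22) holds with $\lambda:=2/((1-\varepsilon)n)$ and $\sigma^2:=\lambda d(L/\varepsilon)^2$.

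Form the union of the dictionaries as in the proof of Theorem 4.1. Use the normalized weights as a prior. Let $w_g(t)$ be the posterior probabilities given the increments of $Y$ on $[\varepsilon,t]$, and put $h_t:=\sum_gw_g(t)g$. Itô's formula gives
$$d\log w_g=\langle g-h_t,dW\rangle+\tfrac12\big(|h_t-\theta|^2-|g-\theta|^2\big)\,dt,$$
with the Euclidean inner product. We have $w_g(\varepsilon)\ge\pi_g$ and $w_g(1)\le1$. So the average $\hat\theta$ of $h_t$ over $[\varepsilon,1]$ satisfies, conditionally on $h$,
$$E\|\hat\theta-\theta\|^2\le\|g-\theta\|^2+\lambda\log(1/\pi_g).$$
Lemma 4.2 and (22) now give the first assertion, after averaging over the auxiliary bridge. The choice $\varepsilon=1/L$ gives the minimax upper bound.

For the lower bound, take $k=\lfloor d/2\rfloor$ disjoint groups of $Q=\lfloor n/k\rfloor$ coordinates, and fix $\gamma\in(0,1)$. In each group, independently, give one uniformly chosen coordinate the value $a:=(1-\gamma)\sqrt{2\log Q}$. Set all other coordinates equal to zero. The resulting vector lies in $\Theta_d$.

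Within a group the posterior is proportional to $e^{aY_i}$. With probability tending to one, the observation at the chosen coordinate lies below $(1-\gamma/2)\sqrt{2\log Q}$. The number of other observations of the group above this level is binomial, with mean tending to infinity. So the posterior probability of the chosen coordinate tends to zero in probability. As in (16), the Bayes risk is $(1-o(1))ka^2$. Since $Q\ge n/d$, letting $\gamma\downarrow0$ completes the proof. □
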